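# Provable Harm of CutMix's Box Masks for Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Oh and Yun (2024) proved that CutMix makes a two-layer convolutional network learn all patches of a feature-noise data model evenly, and hence generalize almost perfectly. Their masks are random subsets that treat all positions alike. CutMix itself pastes a random square, clipped at the image border. We ask what it learns with these masks.

We first show that the mask distribution and the distribution of the feature's position determine a number $\tau$, and that gradient descent learns every feature with margin $\tau$, however rare the feature is. We then analyze the standard box sampler on a large grid of $P$ patches, and prove that it favors weights of the *wrong sign* on the image diagonal. Making the feature a constant factor more likely at certain diagonal positions changes the uniform-position model by only $O(P^{-1/2})$ in total variation, and it makes $\tau$ negative. CutMix then fits the training set perfectly while its test accuracy tends to **zero**. Letting the boxes wrap around the border restores even learning for every position distribution.

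## 1 Introduction

CutMix (Yun et al., 2019) is a standard augmentation for image classification. It pastes a box from one training image into another and mixes the two labels in proportion to area.

Oh and Yun (2024) explained its benefit in a model where an image has one feature patch and several noise patches. At the minimum of their CutMix loss, all training patches of a class contribute equally to the output. The network therefore learns features that are too rare for vanilla training (ERM) or Cutout.

Their analysis replaces boxes by random subsets of patches, and two footnotes state that the conclusions persist for the original masks and for other general choices. However, clipped boxes do not treat positions alike, and objects in images are not uniformly placed. This raises a question: *does CutMix learn evenly with its own masks, and if not, does it at least learn features with the correct sign?* We show that evenness fails, and that the sign can fail too.

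### 1.1 Our Contributions

- For every nondegenerate mask distribution, we determine the patch outputs reached by gradient descent. Test accuracy tends to one if $\tau>0$ and to zero if $\tau<0$ (Theorem 3.1).
- For the standard box sampler, we prove that a constant fraction of the optimal weight lies on the diagonal with the wrong sign (Theorem 3.2).
- We deduce that a nearly uniform feature position can give perfect training accuracy and vanishing test accuracy (Theorem 3.3). For another distribution on rectangles, this happens with exactly uniform positions, so the general claim in the footnotes is false (Proposition 5.2).
- We show that any transitive symmetry of the masks prevents the failure (Theorem 3.4).

### 1.2 Related Works

**Feature Learning Theory.** Shen et al. (2022) and Zou et al. (2023) use feature-noise models to explain the benefits of standard augmentation and of Mixup. The closest work is Oh and Yun (2024). We use their network and data model. We also use their idea of writing the loss as a convex function of patch outputs, composed with a well-conditioned map.

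**Theoretical Analysis of Mixed-Sample Augmentation.** Park et al. (2022) show that mask correlations determine the regularizer in a second-order expansion of the loss. Oh and Yun (2023) show that masking can move a linear classifier away from the Bayes direction. Chidambaram et al. (2022) construct data sets that Mixup fails to fit, and Liu et al. (2023) attribute harm from long Mixup training to induced label noise. Nauen et al. (2026) correct CutMix labels using object area. To our knowledge, earlier work does not show that mask geometry can reverse a perfectly predictive feature.

## 2 Problem Setting

### 2.1 Data Distribution

Let $\Lambda$ be a set of $P\ge3$ positions, and let $\nu$ be a distribution on $\Lambda$ with full support. Let $\{\mathbf v_{s,k}\}_{s=\pm1,k\in[K]}\subset\mathbb R^d$ be orthonormal, and let $\Sigma$ project onto their orthogonal complement.

**Definition 2.1.** An example $(\mathbf X,y)$ with $\mathbf X=(\mathbf x^{(p)})_{p\in\Lambda}$ is generated as follows.

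1. Independently draw a uniform label $y\in\{\pm1\}$, an index $k$ with probabilities $\rho_1\ge\dots\ge\rho_K$, and a position $p^*\sim\nu$. Set $\mathbf x^{(p^*)}=\mathbf v_{y,k}$.
2. At a uniformly chosen other position, place $\alpha\mathbf v_{s,1}+N(0,\sigma_{\rm d}^2\Sigma)$, where $s$ is a uniform sign and $0<\alpha<1$.
3. Fill the remaining positions with independent $N(0,\sigma_{\rm b}^2\Sigma)$ noise, where $\sigma_{\rm b}<\sigma_{\rm d}$.

**Comparison to Previous Work.** Uniform $\nu$ gives the model of Oh and Yun (2024). Their ERM and Cutout losses are invariant under permuting the patches of any example, so their theorems on those methods hold for every $\nu$.

### 2.2 Neural Network Architecture

The network is
$$f_{\mathbf W}(\mathbf X)=\sum_{p\in\Lambda}g_{\mathbf W}(\mathbf x^{(p)}),\qquad g_{\mathbf W}(\mathbf x)=\phi(\langle\mathbf w_1,\mathbf x\rangle)-\phi(\langle\mathbf w_{-1},\mathbf x\rangle).$$
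Here $\phi$ is the smoothed leaky ReLU with $\phi(0)=0$. Its derivative equals $\beta\in(0,1]$ on $(-\infty,0]$, equals $1$ on $[r,\infty)$, and is linear in between.

### 2.3 Training Methods

A *mask* is a random set $S\subseteq\Lambda$, with relative area $\lambda_S=|S|/P$. Given $n$ independent examples, let $\mathbf X_{i,j,S}$ agree with $\mathbf X_i$ on $S$ and with $\mathbf X_j$ elsewhere. With $\ell(u)=\log(1+e^{-u})$, the CutMix loss is
$$\mathcal L(\mathbf W)=\frac1{n^2}\sum_{i,j}\mathbb E_S\Big[\lambda_S\,\ell\big(y_if_{\mathbf W}(\mathbf X_{i,j,S})\big)+(1-\lambda_S)\,\ell\big(y_jf_{\mathbf W}(\mathbf X_{i,j,S})\big)\Big].$$
We run gradient descent with step size $\eta$ from independent $N(0,\sigma_0^2I)$ filters.

**Definition 2.2 (Box sampler).** Let $\Lambda=\{0,\dots,L-1\}^2$. Independently draw a uniform center $c\in\Lambda$ and $U\sim\mathrm{Unif}[0,1]$. Set $m=\lfloor L\sqrt U/2\rfloor$ and
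$$S=\big([c_1-m,c_1+m)\times[c_2-m,c_2+m)\big)\cap\Lambda .$$

This is the default sampler of Yun et al. (2019) applied to the grid of patches, with the rounding, clipping and area correction of their implementation.

For $b\in\mathbb R^\Lambda$, write $b(S)=\sum_{p\in S}b_p$. A mask distribution is *nondegenerate* if only $b=0$ satisfies $b(S)=b(S^c)$ for all $S\notin\{\emptyset,\Lambda\}$ in its support.

### 2.4 Assumptions on the Choice of Problem Parameters

We fix $\Lambda$, $\nu$ and the mask distribution, and let $d\to\infty$. Throughout, we assume:

- **(B1)** $n\sigma_{\rm d}/(\beta\sigma_{\rm b}\sqrt d)=o(1/\log d)$.
- **(B2)** $\rho_1=\Theta(1)$ and $\rho_K\sqrt n=\omega(\log d)$.
- **(B3)** $\sigma_{\rm b}^2d=\omega(1)$, $\sigma_{\rm d}^2d=O(n)$ and $\alpha=o(\beta\sigma_{\rm d}^2d/n)$.
- **(B4)** $\sigma_0\sigma_{\rm d}\sqrt d=o(1/\log d)$, $r\le1$ and $\eta=o(r/(\sigma_{\rm d}^2d))$.

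These conditions follow from Assumption B.1 of Oh and Yun (2024). "With high probability" means with probability $1-d^{-\omega(1)}$.

## 3 Main Results

The *profile* of an example is the vector $(y\,g_{\mathbf W}(\mathbf x^{(p)}))_{p\in\Lambda}$. A negative entry is a patch that votes against its own label.

Let $\zeta(u)=\log(1+e^u)$ and $\ell_\lambda(u)=\zeta(u)-\lambda u$. Mixing two examples with profiles $b,b'$ and independent uniform labels has expected loss
$$H_0(b,b')=\tfrac12\mathbb E_S\big[\ell\big(b(S)+b'(S^c)\big)+\ell_{\lambda_S}\big(b(S)-b'(S^c)\big)\big].$$
Set $H(b,b')=\frac12(H_0(b,b')+H_0(b',b))$. The **free profile** $a$ is the minimizer of $H(b,b)$.

A convolutional network must give a feature the same output wherever it appears. Accordingly, the **tied profiles** $(\hat a^q)_{q\in\Lambda}$ minimize
$$\mathcal H\big((b^q)_q\big)=\sum_{q,q'}\nu_q\nu_{q'}H(b^q,b^{q'})\quad\text{subject to } b^q_q \text{ being the same for all } q.$$
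We write $\tau$ for the common value of $\hat a^q_q$. For nondegenerate masks, both minimizers exist and are unique (Lemma A.1).

**Theorem 3.1.** *Let the masks be nondegenerate. With high probability, the following hold uniformly over all iterations $T\ge T_0:=n^6/(\eta\beta^2)$.*

- *(Learns the tied profiles): $y_i\,g_{\mathbf W^{(T)}}(\mathbf x_i^{(p)})=\hat a^{p_i^*}_p+o(1)$ for all $i$ and $p$.*
- *(Test margin): A fresh example satisfies $y f_{\mathbf W^{(T)}}(\mathbf X)=\tau+o(1)$ with high probability.*

The proof is in Appendix B. Thus CutMix treats common and rare features equally for all such masks. The next theorem, proved in Appendix C, shows that it need not treat positions equally. Write $x_\pm=\max(\pm x,0)$.

**Theorem 3.2.** *There are absolute constants $\epsilon_0,C_0>0$ such that, for all sufficiently large $L$, the box sampler is nondegenerate and its free profile satisfies the following.*

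- *(Bounded total weight): $\log7\le a(\Lambda)\le\|a\|_1\le C_0$, and $|a_p|\le C_0/L$ outside the four corner cells.*
- *(Wrong sign on the diagonal): $\sum_{j=0}^{L-1}(a_{j,j})_-\ge\epsilon_0$.*

The average weight has order $1/P$. Some diagonal weight is therefore negative and $\Omega(\sqrt P)$ times larger in magnitude. This amplification leads to our main result, proved in Appendix D.

**Theorem 3.3.** *There is an absolute constant $\kappa$ such that the following holds for all sufficiently large $L$. Use the box sampler, let $N$ be the set of diagonal cells with $a_q<0$, and let $\nu_q\propto1+\kappa\mathbf 1_{q\in N}$. Then $\tau<0$. With high probability, every iterate $T\ge T_0$ satisfies:*

- *(Perfectly fits the training set): $y_if_{\mathbf W^{(T)}}(\mathbf X_i)>0$ for all $i$.*
- *(Misclassifies almost all test data): $\mathbb P[y f_{\mathbf W^{(T)}}(\mathbf X)>0]=d^{-\omega(1)}$.*

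This $\nu$ is within $\kappa/\sqrt P$ of uniform in total variation. There is no label noise and no shift between training and testing. On the same data, under the assumptions of Oh and Yun (2024), ERM misclassifies only about half of the examples whose features are not common.

A symmetry of the masks removes the problem.

**Theorem 3.4.** *Suppose the mask distribution is nondegenerate and invariant under a group acting transitively on $\Lambda$. Then for every $\nu$, all entries of all tied profiles equal $\tau$, and $\tau\ge(\log7)/P$.*

The proof is in Appendix A. The theorem covers the masks of Oh and Yun (2024). It also covers squares of side $\lfloor L\sqrt U\rfloor$ placed uniformly on the torus. Both distributions include all singletons and are therefore nondegenerate.

## 4 Overview of Analysis

### 4.1 Why the Diagonal Has Negative Weight

Let $F(i,j)=a([0,i)\times[0,j))$. The weight of a box is an alternating sum of four values of $F$, and $a$ is the mixed second difference of $F$. Each vertex $(i,j)$ has an optimality equation involving the boxes with a corner there.

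The center of a box must lie in the image. A box ending at $(i,j)$ therefore has half-side at most $\min(i,j)$. This function has a crease on the diagonal. Taking the mixed difference of the optimality equations at $(j,j)$ leaves one unmatched box, namely $[0,j+1)^2$ with center $(0,0)$.

For small $j/L$, this box has label weight close to zero. The optimal logits are bounded, so the network overpredicts the pasted label by a constant. This residual pushes the diagonal weights down.

The main work is to bound the logits and all other terms uniformly in $L$. We prove a Poincaré inequality for random clipped squares, and upgrade it from averages to lines and then to points. We then use difference quotients, as in classical elliptic regularity.

### 4.2 Why a Small Positional Bias Suffices

A $2\times2$ checkerboard changes the weight of a box only if the box has a corner at its center. Noise patches can therefore compensate for the tied feature value while affecting only an $O(1/P)$ fraction of masks. As a result, each position pulls $\tau$ toward approximately its own free weight, with comparable stiffness. Since $\|a\|_1$ is bounded, giving the negative diagonal cells a large constant multiple of their uniform probability outweighs all other positions.

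**Practical Insights.** Wrapping boxes around the border costs essentially nothing and suffices in this model. Periodicity is not a new design idea: FMix (Harris et al., 2020) generates masks in Fourier space. Theorems 3.3 and 3.4 give a feature-learning reason to prefer it.

## 5 Examples

Both failures below occur on a $3\times3$ grid, whose central cell we denote by $o$. Here and in the appendices, $A=a(\Lambda)$ and $u_S=2a(S)-A$.

**Proposition 5.1.** *For $L=3$, the box sampler is nondegenerate and $a_o<0$. Moreover, $\tau<0$ whenever $\nu_o$ is sufficiently close to one.*

*Proof.* The mask is empty with probability $4/9$. Otherwise it is one of the nine products of $\{0\},\{0,1\},\{1,2\}$, each with probability $5/81$. The nine box sums are linear coordinates on $\mathbb R^9$. The four products of $\{0\}$ and $\{1,2\}$ tile the grid, so $\sum_{\rm tiles}u_S=-2A$ for any profile. This gives nondegeneracy.

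We have $2H(a,a)=\frac{13}9\ell(A)+\frac5{81}\sum_S\ell_{\lambda_S}(u_S)$. Optimality gives $\zeta'(u_S)=\lambda_S-\frac{117}{10}\zeta'(-A)$ for the tiles, and $\zeta'(u_S)=\lambda_S$ for the other five boxes. By inclusion–exclusion on $\{0,1\}^2$,
$$2a_o=\log\tfrac45-2\log\tfrac27+u_{\{0\}^2}=\log\tfrac{49}5+u_{\{0\}^2}.$$
The tile $\{0\}^2$ has the smallest logit among the tiles. If $a_o\ge0$, then $A\le2\log\frac{49}5$. Hence $\zeta'(u_{\{0\}^2})\le\frac19-\frac{117}{980}<0$, which is impossible.

Finally, compare the tied minimizer with the profiles obtained from $a$ by resetting coordinate $q$ to $a_o$. By (3) below, $\hat a^o\to a$ as $\nu_o\to1$. ∎

**Proposition 5.2.** *For $L=3$ and uniform $\nu$, some nondegenerate distribution on rectangles has $\tau<0$ and $\hat a^q(\Lambda)>0$ for all $q$. Hence both conclusions of Theorem 3.3 hold for it.*

*Proof.* Partition the eight outer cells into four dominoes. Use the box sampler with probability $\epsilon$, and a uniform domino otherwise. The objective is $(1-\epsilon)\mathcal H_{\rm dom}+\epsilon\mathcal H_{\rm box}$.

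Consider profiles with total weight $B$ and weight $\frac12(B+\log\frac27)$ on each domino. They can be tied to their common central value by splitting the weight of the domino containing $q$ appropriately. As $B\to\infty$, every term of $\mathcal H_{\rm dom}$ tends to its own infimum.

Since $\mathcal H_{\rm box}\ge0$, the same holds along the tied minimizers as $\epsilon\to0$. The terms with $q=q'$ then force $\hat a^q(\Lambda)\to\infty$ and $2\hat a^q(S)-\hat a^q(\Lambda)\to\log\frac27$ for each domino. Thus $\tau=\hat a^o_o=-\hat a^o(\Lambda)+O(1)\to-\infty$. ∎

## 6 Conclusion

CutMix equalizes features of different rarity for any nondegenerate masks, but their common margin can be negative. The standard box sampler produces this failure under a nearly uniform distribution of feature positions. Masks with a transitive symmetry never do.

**Limitation and Future Work.** We do not compute $\kappa$ or the grid size needed in Theorems 3.2 and 3.3. The position distribution in Theorem 3.3 is chosen to cause failure. We do not determine the sign of $\tau$ for the box sampler with exactly uniform positions. Our network is additive over patches, and we make no empirical claim about deep networks.

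## A Proof Preliminaries

We write $\lesssim$, $\gtrsim$ and $\asymp$ for comparisons up to positive constants. Let
$$\psi(x)=\min(x^2,|x|),\qquad \Psi(\delta)=\mathbb E_S[\psi(\delta(S))+\psi(\delta(S^c))].$$
We repeatedly use $\psi(x+x')\le4\psi(x)+4\psi(x')$ and
$$\min(\lambda,1-\lambda)|u|\le\ell_\lambda(u)\le\log2+|u|.\tag{1}$$

For $|u|\le B$, the remainder $\ell_\lambda(u+x)-\ell_\lambda(u)-\ell_\lambda'(u)x$ is $\asymp\psi(x)$, with constants depending only on $B$. Suppose the sums of $b$ and $b'$ over all masks and their complements are bounded. Then
$$H(b+\delta,b'+\delta')-H(b,b')-\langle\nabla H(b,b'),(\delta,\delta')\rangle\asymp\Psi(\delta)+\Psi(\delta'),\tag{2}$$
with constants depending only on that bound.

**Lemma A.1.** *For nondegenerate masks, the free and tied minimizers exist and are unique, $A\ge\log7$, and*
$$H(b,b')-H(a,a)\asymp\Psi(b-a)+\Psi(b'-a).\tag{3}$$
*The function $\hat J(b)=\sum_q\nu_qH(b,\hat a^q)$ is strictly convex, and there are numbers $\hat\theta_q$ with*
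$$\nabla\hat J(\hat a^q)=\hat\theta_qe_q,\qquad\sum_q\nu_q\hat\theta_q=0.\tag{4}$$

*Proof.* Nondegeneracy and (1) make $H(b,b)$ strictly convex and coercive. The terms with $q=q'$ give $\mathcal H$ the same properties. The vectors $\mathbf 1_S,\mathbf 1_{S^c}$ span $\mathbb R^\Lambda$, so $\hat J$ is strictly convex. Equation (4) is the optimality condition for $\mathcal H$. Symmetry of $H$ gives $\nabla H(a,a)=0$, so (3) follows from (2).

Differentiating $H(b,b)$ at $a$ along the constant vector gives
$$\zeta'(-A)=\mathbb E[(\zeta'(u_S)-\lambda_S)(2\lambda_S-1)]\le\tfrac18,$$
since $0<\zeta'<1$. Hence $A\ge\log7$. ∎

*Proof of Theorem 3.4.* By uniqueness, $a$ is invariant under the group, so all its entries equal $A/P$. The choice $b^q=a$ is tied, and it is optimal by (3). ∎

## B Proof of Theorem 3.1

Constants in this section may depend on $P$, $\nu$ and the masks.

### B.1 Quantities at the Beginning

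Let $\mathcal V_{s,k}$ index the examples with feature $\mathbf v_{s,k}$. The Hoeffding and Bernstein inequalities give the following with high probability.

- We have $|\mathcal V_{s,k}|\ge\rho_kn/4$. Within $\mathcal V_{s,k}$, position $q$ has frequency $\nu_q+O(\log d/\sqrt{|\mathcal V_{s,k}|})$.
- Each pair $(y,q)$ of label and position has frequency $\nu_q/2+O(\log d/\sqrt n)$.
- Gaussian noise vectors of scale $\sigma$ have squared norm $\asymp\sigma^2d$, and their pairwise cosines are $O(\log d/\sqrt d)$.
- We have $\|\mathbf w_s^{(0)}\|\le2\sigma_0\sqrt d$ and $\mathcal L(\mathbf W^{(0)})=O(1)$.

List the $2K$ features and the $n(P-1)$ noise patches as $\mathbf x_1,\mathbf x_2,\dots$. All have norm at least one. Consider their normalized Gram matrix. Its noise block has off-diagonal absolute row sums $O(n\log d/\sqrt d+n\alpha^2/(\sigma_{\rm d}^2d))=o(1)$. Its feature–noise block has squared Frobenius norm $O(n\alpha^2/(\sigma_{\rm d}^2d))=o(1)$. Its least eigenvalue is therefore at least $1/2$.

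Following Oh and Yun (2024), write $\mathcal L(\mathbf W)=h(Z)$, where $Z_l=g_{\mathbf W}(\mathbf x_l)$. The function $h$ is convex and $O(1)$-smooth. Since $\phi'\ge\beta$, the Gram bound gives
$$\|\nabla\mathcal L\|\gtrsim\beta\|\nabla h\|.\tag{5}$$

### B.2 Comparison with the Tied Profiles

Let $z_i\in\mathbb R^\Lambda$ collect the coordinates of $Z$ belonging to example $i$. Define $Z^\circ$ by $z_i^\circ=y_i\hat a^{p_i^*}$, which is consistent because the profiles are tied. Put $\delta_i=z_i-z_i^\circ$.

**Lemma B.1.** *Uniformly in $Z$, we have $h(Z)-h(Z^\circ)\ge\Omega(1/n)\sum_i\psi(\|\delta_i\|)-o(\rho_K)$.*

*Proof.* We expand $h$ at $Z^\circ$ and bound the linear term and the remainder.

*Linear term.* Write $h=n^{-2}\sum_{i,j}h_{y_i,y_j}(z_i,z_j)$, where the pair loss is averaged over the two orders. The derivative of $h$ in the direction $\delta$ is $\frac2n\sum_i\langle G_i,\delta_i\rangle$, where
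$$G_i(Z)=\frac1n\sum_j\nabla_1h_{y_i,y_j}(z_i,z_j).$$
The summands are bounded and Lipschitz, and $\frac12\sum_{y'}h_{y,y'}(yb,y'b')=H(b,b')$. Hence
$$G_i(Z)=y_i\nabla\hat J(y_iz_i)+O\Big(\frac{\log d}{\sqrt n}+\frac1n\sum_j\|\delta_j\|\Big).\tag{6}$$

For $i\in\mathcal V_{s,k}$, set $\gamma_i=\log d/\sqrt{|\mathcal V_{s,k}|}=o(1)$. The feature coordinate of $\delta_i$ is constant on $\mathcal V_{s,k}$, and by (4) the average of $\hat\theta_{p_i^*}$ over this set is $O(\gamma_i)$. By (4) and (6) at $Z^\circ$, the linear term is therefore $O(\frac1n\sum_i\gamma_i\|\delta_i\|)$.

*Remainder.* The remainder is $\gtrsim Q:=n^{-2}\sum_{i,j}\mathbb E\,\psi(\delta_i(S)+\delta_j(S^c))$. Subtracting two terms that share an index controls $(\delta_i-\delta_{i'})(S)$ and $(\delta_i-\delta_{i'})(S^c)$. By nondegeneracy, $n^{-2}\sum_{i,i'}\psi(\|\delta_i-\delta_{i'}\|)\lesssim Q$. So some vector $b$ satisfies $\frac1n\sum_i\psi(\|\delta_i-b\|)\lesssim Q$. Substituting into $Q$ gives $\psi(b(\Lambda))\lesssim Q$.

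Let $x$ be the coordinate of $Z-Z^\circ$ belonging to $\mathbf v_{1,1}$. At every position $p$, a constant fraction of examples carries this feature, so $\psi(b_p-x)\lesssim Q$. These bounds give $\psi(\|b\|)\lesssim Q$, and hence $\frac1n\sum_i\psi(\|\delta_i\|)\lesssim Q$.

Finally, $\gamma_i\|\delta_i\|\le\epsilon\psi(\|\delta_i\|)+O_\epsilon(\gamma_i^2)$ for every fixed $\epsilon>0$. By (B2) and $K\le1/\rho_K$, we have $\frac1n\sum_i\gamma_i^2=2K\log^2d/n=o(\rho_K)$. ∎

### B.3 Convergence of Gradient Descent

The loss $\mathcal L$ is $O(\sigma_{\rm d}^2d/r)$-smooth. By (B4), each step decreases it by at least $\frac\eta2\|\nabla\mathcal L\|^2$. Lemma B.1 gives $\|Z\|=O(n)$ on the initial sublevel set of $h$. By convexity, the gap $\Delta_T=h(Z^{(T)})-\min h$ is $O(n\|\nabla h(Z^{(T)})\|)$. With (5), this yields
$$\Delta_{T+1}\le\Delta_T-\Omega(\eta\beta^2/n^2)\Delta_T^2.$$
For $T\ge T_0$, we obtain $\Delta_T=O(n^{-4})$ and therefore $\|\nabla h\|=O(n^{-2})$.

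Lemma B.1 now gives $\frac1n\sum_i\psi(\|\delta_i\|)=o(\rho_K)$. Thus $\frac1n\sum_i\|\delta_i\|=o(1)$, and $s\,g_{\mathbf W^{(T)}}(\mathbf v_{s,k})=\tau+o(1)$ for every feature.

Fix $i$ and put $q=p_i^*$. The noise coordinates of $G_i$ are $O(1/n)$. By (6), all partial derivatives of $\hat J$ at $y_iz_i$, except the $q$th, are $o(1)$. This remains true after resetting coordinate $q$ to $\tau$.

On the hyperplane $\{b_q=\tau\}$, the convex function $\hat J$ has the unique minimizer $\hat a^q$. Its gradient along the hyperplane is therefore bounded away from zero outside any neighborhood of $\hat a^q$. Hence $y_iz_i=\hat a^q+o(1)$, uniformly in $i$.

### B.4 Test Margin

Let $\mathbf w=\mathbf w_1^{(T)}-\mathbf w_{-1}^{(T)}$. Since $\beta\le\phi'\le1$,
$$|g_{\mathbf W^{(T)}}(\mathbf x)|\le|\langle\mathbf w,\mathbf x\rangle|\le\beta^{-1}|g_{\mathbf W^{(T)}}(\mathbf x)|.$$
The component of $\mathbf w$ orthogonal to the training patches never changes. The Gram bound therefore gives
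$$\|\mathbf w\|^2\lesssim\sigma_0^2d+\sum_l\frac{\langle\mathbf w,\mathbf x_l\rangle^2}{\|\mathbf x_l\|^2}\lesssim\sigma_0^2d+\beta^{-2}\Big(K+\frac{n^2}{\sigma_{\rm b}^2d}\Big).$$
Here $K\le n\lesssim n^2/(\sigma_{\rm b}^2d)$. By (B1) and (B4), $\sigma_{\rm d}\|\mathbf w\|=o(1/\log d)$, so fresh Gaussian noise contributes $o(1)$ with high probability. The term $\alpha\mathbf v_{s,1}$ contributes $O(\alpha/\beta)=o(1)$. The feature patch contributes $\tau+o(1)$ to the margin. ∎

## C Proof of Theorem 3.2

From now on, implicit constants are absolute and $L$ is large. The proof has four steps:

1. Establish general estimates for random boxes (C.1).
2. Bound the optimal logits (C.2).
3. Bound individual weights and $\|a\|_1$ (C.3).
4. Find negative weight on the diagonal (C.4).

Let $\pi_m$ be the probability of half-side $m$. Then $\pi_m\le4/L$, and $\pi_m=(8m+4)/L^2$ when $2m+2\le L$. Almost surely, $2m\le L-1$. Let $\mathcal G$ be the event $L/8\le m\le19L/40$. On $\mathcal G$, we have $\pi_m\asymp1/L$ and $\lambda_S\in[1/64,0.91]$.

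Let $V=\{1,\dots,L\}^2$. Functions on $V$ are taken to vanish when a coordinate is zero. For $S=[i,i')\times[j,j')$, set
$$\Box f=f(i',j')-f(i,j')-f(i',j)+f(i,j).$$
The empty mask has no corners, and $\Box f=0$ for it. The map $b\mapsto F_b$, where $F_b(i,j)=b([0,i)\times[0,j))$, is a bijection onto $\mathbb R^V$, and $b(S)=\Box F_b$.

Define $\mu_1(i)=1/L$ for $0<i<L$ and $\mu_1(0)=\mu_1(L)=1$. Let $\mu(i,j)=\mu_1(i)\mu_1(j)$. A vertex $v$ is a corner of $S$ with probability $O(\mu(v))$.

### C.1 Estimates for Random Boxes

**Lemma C.1 (Poincaré inequality).** *If $\Phi(x)$ is $|x|$, $x^2$ or $\psi(x)$, then*
$$\sum_{v\in V}\mu(v)\Phi(f(v))\lesssim\mathbb E[\Phi(\Box f)\mathbf 1_{\mathcal G}].$$

*Proof.* Let $M=[L/4,3L/4]$ and fix $w\in M$. We begin in one dimension. Draw a clipped interval with uniform center and with $2m$ uniform among the even integers in $[w,w+L/5]$.

Define a Markov chain on $\{0,\dots,L\}$ as follows. From $j$, draw such an interval conditioned on having endpoint $j$, and move to its other endpoint. The stationary law is that of a random endpoint, which is $\asymp\mu_1$. From $0<j<L$, a downward move of size $2m$ is available if $m\le j$, and an upward move is available if $j+m<L$. Moves are clipped at $0$ and $L$, and each available move has probability $\gtrsim1/L$.

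With probability $\gtrsim1$, within three steps the chain hits $0$ or descends by $L/20$:

- From $L$, every move descends by at least $L/8$.
- If $w/2+L/20\le j<L$, move down with $2m\le w+L/10$.
- If $0<j<w/2+L/20$, move up with $2m\le w+L/20$. If this lands below $L$, move down with $2m\ge w+L/10$. Otherwise $w>0.6L$. In that case, move from $L$ into $[0.45L,0.5L]$, from where the preceding case reaches $0$.

So from any start, the chain $(X_t)$ hits $0$ within 60 steps with probability $\gtrsim1$. On this event, if $g(0)=0$, then $\Phi(g(X_0))\lesssim\sum_{t<60}\Phi(g(X_{t+1})-g(X_t))$. Taking stationary expectations gives
$$\sum_j\mu_1(j)\Phi(g(j))\lesssim\mathbb E\,\Phi\big(g(\text{right endpoint})-g(\text{left endpoint})\big).$$

Apply this with $w=i\in M$ and $g=f(i,\cdot)$. The box with $c_1=i-m$ has first side $[0,i)$, so the difference on the right is $\Box f$. Averaging over $i$ bounds the contribution of all vertices with first coordinate in $M$. The same argument treats the second coordinate.

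Now let neither coordinate of $v$ lie in $M$. With probability $\gtrsim\mu(v)$, we have $2m\in[3L/8,L/2]$, the vertex $v$ is a corner, and the opposite corner lies in $M^2$. These events are disjoint for different $v$. On each, bound $\Phi(f(v))$ using $\Phi(\Box f)$ and the three other corners, whose contributions are already controlled. ∎

Let $\Gamma(v,v')$ be the probability that the distinct vertices $v,v'$ are both corners.

**Lemma C.2.** *Suppose $\varphi\ge0$ satisfies, for every $D\subseteq V$,*
$$\sum_{v\in D}\mu(v)\varphi(v)\lesssim\mu(D)+\sum_{v\in D,\ v'\notin D}\Gamma(v,v')\varphi(v').\tag{7}$$
*Then $\max\varphi\lesssim1$.*

*Proof.* Call the following sets *lines*: rows and columns of $V$ with index below $L$, and diagonals of slope $\pm1$ in $\{1,\dots,L-1\}^2$. A line has measure at most $2/L$, and each vertex lies on at most four lines. Two lines meet in at most one vertex, which has measure $L^{-2}$.

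Given $m$, a specified side interval has probability at most $1/L$. A side with both endpoints in $\{1,\dots,L-1\}$ also determines $m$. It follows that
$$\Gamma(v,v')\lesssim\mu(v)\mu(v')\big(1+L\,\mathbf 1_{v,v'\text{ share a line}}\big).$$

Taking $D=V$ in (7) gives $\sum\mu\varphi\lesssim1$. If $D$ is a line and $v'\notin D$, then $\sum_{v\in D}\Gamma(v,v')\lesssim\mu(v')/L$. Hence $\sum_D\mu\varphi\lesssim1/L$. Taking $D=\{v\}$ now gives $\varphi(v)\lesssim1$. ∎

**Lemma C.3.** *Let $\omega(c,m)\asymp1$. Suppose $f$ is supported on $V'\subseteq V$, and $\mathbb E[\omega\,\Box f\,\Box\mathbf 1_v]=\mu(v)g(v)$ for $v\in V'$. Then*
$$\max|f|\lesssim\max|g|,\qquad\sum\mu|f|\lesssim\sum\mu|g|.$$

*Proof.* Normalize so that $\max|g|\le1$. For $D\subseteq V$, put $X^2=\mathbb E[(\Box(f\mathbf 1_D))^2]$. Lemma C.1 gives $\sum_D\mu f^2\lesssim X^2$. Testing the equations against $f\mathbf 1_D$ and applying Cauchy–Schwarz gives
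$$X^2\lesssim X\sqrt{\mu(D)}+X\Big(\sum_{v\in D,\ v'\notin D}\Gamma(v,v')f(v')^2\Big)^{1/2}.$$
Thus $f^2$ satisfies (7), which proves the first bound. The map $f\mapsto g$ is invertible and self-adjoint on $L^2(V',\mu)$, so the second bound follows by duality. ∎

### C.2 The Logits Are Bounded

**Lemma C.4.** *The box sampler is nondegenerate, and $\max|F_a|\lesssim1$.*

*Proof.* First consider an arbitrary profile, with total $A$, logits $u_S$ and cumulative sum $F$. Take $i\in[0.25L,0.27L]$, $j\in[0.38L,0.4L]$ and $2m\in[0.4L,0.42L]$. Set
$$S_1=[0,i)\times[0,j),\qquad S_2=[i,i+2m)\times[0,j),\qquad S_3=S_1\cup S_2.$$
Then $A=u_{S_3}-u_{S_1}-u_{S_2}$. Within $\mathcal G$, the box $S_2$ has probability $\gtrsim L^{-3}$. The boxes $S_1$ and $S_3$ each arise from $\Omega(L)$ half-sides, so they have probability $\gtrsim L^{-2}$.

Averaging over $(i,j,m)$ gives $|A|\lesssim\mathbb E[|u_S|\mathbf 1_{\mathcal G}]$. Lemma C.1 then gives the same bound for $\sum\mu|F|$. This proves nondegeneracy.

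For the minimizer, $H(a,a)\le H(0,0)=\log2$. By (1), $|A|+\sum\mu|F|\lesssim1$. This proves (7) for $\varphi=|F|$ whenever $(L,L)\in D$.

For any other $D$, compare $F$ with $F\mathbf 1_{D^c}$, and call the new logits $u_S'$. The total $A$ is unchanged. The logits change only on the event $\mathcal E$ that some corner lies in $D$. Minimality and (1) give
$$\mathbb E[|u_S|\mathbf 1_{\mathcal G\cap\mathcal E}]\lesssim\mathbb E[(1+|u_S'|)\mathbf 1_{\mathcal E}]\lesssim\mu(D)+\sum_{v\in D,\ v'\notin D}\Gamma(v,v')|F(v')|.$$
Since $u_S-u_S'=2\Box(F\mathbf 1_D)$, Lemma C.1 yields (7). Lemma C.2 completes the proof. ∎

In particular, $\zeta'\asymp1$ and $\zeta''\asymp1$ at all points where we evaluate them below.

### C.3 Bounds on the Weights

Extend $a$ by zero outside $\Lambda$. For $c\in\mathbb Z^2$ and $m\ge1$, let $u_m(c)$, $\lambda_m(c)$ and $\Box_{c,m}$ refer to the clipped box with these parameters. Define the residual
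$$R_m(c)=\big(\zeta'(u_m(c))-\lambda_m(c)\big)\mathbf 1_{c\in\Lambda}.$$
Optimality says that $\sum_{m,c}\pi_mR_m(c)\Box_{c,m}\mathbf 1_v=0$ for $v\ne(L,L)$.

Let $\partial_1,\partial_2$ be forward differences in $c$. Subtracting the equations at adjacent vertices gives
$$\sum_{m,c}\pi_m\,\partial_1R_m(c)\,\Box_{c,m}\mathbf 1_v=0\quad\text{for } v\in V_1:=\{1,\dots,L-2\}\times\{1,\dots,L\},\tag{8}$$
$$\sum_{m,c}\pi_m\,\partial_1\partial_2R_m(c)\,\Box_{c,m}\mathbf 1_v=0\quad\text{for } v\in V_2:=\{1,\dots,L-2\}^2.\tag{9}$$
With $I=[c_2-m,c_2+m)$, we also have
$$\partial_1u_m(c)=2a(\{c_1+m\}\times I)-2a(\{c_1-m\}\times I).\tag{10}$$
Call a coordinate of $c$ *exceptional* if it lies in $\{-1,\,L-1,\,m,\,L-1-m\}$.

**Lemma C.5.** *Every segment of a row or column with index in $\{1,\dots,L-2\}$ has weight $O(1/L)$. In particular, $|a_p|\lesssim1/L$ outside the four corners.*

*Proof.* Let $f(i,j)=a(\{i\}\times[0,j))$ on $V_1$, and $f=0$ elsewhere. By (10) and the mean value theorem,
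$$\partial_1R_m(c)=\omega(c,m)\,\mathbf 1_{c\in\Lambda}\,\Box_{c,m}f+E_m(c),\qquad\omega\asymp1.$$
The error $E_m(c)$ vanishes unless $0\le c_2<L$. It is $O(1/L)$ if $c_1$ is not exceptional, because $|\partial_1\lambda_m|\le1/L$. Otherwise it is $O(1)$ by Lemma C.4.

For $v=(i,j)$, the sum in (8) involves only $c_1=i\pm m$ and, for each $m$, $O(L\mu_1(j))$ values of $c_2$. At most four values of $m$ make $c_1$ exceptional. Hence $|\mathbb E[\omega\,\Box f\,\Box\mathbf 1_v]|\lesssim\mu(v)/L$, and Lemma C.3 gives $|f|\lesssim1/L$. Rows are symmetric. ∎

For $c\in\{0,\dots,L-2\}^2$, there is $\omega(c,m)\asymp1$ such that
$$\partial_1\partial_2R_m(c)=\omega\sum_{s\in\{\pm1\}^2}s_1s_2\,a_{c+ms}+O\Big(L^{-2}+|\partial_1u_m(c+e_2)|\,|\partial_2u_m(c+e_1)|\Big).\tag{11}$$
To see this, call the four logits $u_{00},u_{10},u_{01},u_{11}$, and replace $u_{00}$ by $u_{10}+u_{01}-u_{11}$. By the mean value theorem, the replacement accounts for the first term. The remaining mixed difference of $\zeta'$ is $O(|u_{11}-u_{01}||u_{11}-u_{10}|)$, and $|\partial_1\partial_2\lambda_m|\le L^{-2}$.

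**Lemma C.6.** $\|a\|_1\lesssim1$.

*Proof.* Let $f(v)=a_v$ on $V_2$, and $f=0$ elsewhere. Write
$$\partial_1\partial_2R_m(c)=\omega\,\mathbf 1_{c\in\Lambda}\Box_{c,m}f+E_m(c),$$
taking $\omega=1$ where (11) does not apply. The error is supported on $\{-1,\dots,L-1\}^2$, and there are three cases.

- With no exceptional coordinate, it is $O(L^{-2})$ by (10), (11) and Lemma C.5.
- With one exceptional coordinate, it is $O(1/L)$, as we see by taking the difference in the other coordinate first.
- With two exceptional coordinates, it is $O(1)$.

Thus $\sum_c|E_m(c)|\lesssim1$ for each $m$. By (9) and the second bound of Lemma C.3, $\sum_{V_2}|a_v|\lesssim1$. The boundary cells contribute $O(1)$ by Lemmas C.4 and C.5. ∎

### C.4 Negative Weight on the Diagonal

Fix a small constant $\epsilon\in(0,1/10)$. Let $\mathcal J$ be the set of integers in $[\epsilon L/2,\epsilon L]$ with the same parity as $L$. For $j\in\mathcal J$, equation (9) at $(j,j)$ reads
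$$\sum_{m\ge1}\pi_m\sum_{s\in\{\pm1\}^2}s_1s_2\,\partial_1\partial_2R_m(j+s_1m,\,j+s_2m)=0.\tag{12}$$
All center coordinates here are at most $L-2$. Terms with a coordinate below $-1$ vanish.

**Terms with a coordinate equal to $-1$.** These have $m=j+1$. For $s=(-1,-1)$, the mixed difference is
$$R_{j+1}(0,0)=\zeta'(u_{j+1}(0,0))-(j+1)^2/L^2\ge\gamma_0-2\epsilon^2,$$
where $\gamma_0>0$ is an absolute constant from Lemma C.4. For the two mixed signs, the term is a first difference involving the rows or columns $j$ and $3j+2$. It is $O(1/L)$ by Lemma C.5.

**All other terms.** By (11), such a term equals
$$\pi_m\,\omega\,\big(a_{j,j}+a_{j+2s_1m,\,j+2s_2m}-a_{j+2s_1m,\,j}-a_{j,\,j+2s_2m}\big)\tag{13}$$
plus a remainder. By parity, $j\pm2m\ne L-1$. Unless $2m=j$, Lemma C.5 therefore bounds the remainder by $O(\pi_mL^{-2})$.

If $2m=j$, the first differences in (11) may involve row or column $0$. They do so only over $[1,j+1)$ or $[j+1,2j+1)$, which are segments of $j$ non-corner cells. Each difference is then $O(\epsilon)$. Since $\pi_{j/2}\le\pi_{j+1}$, the remainder is $O(\epsilon^2\pi_{j+1})$.

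**Summing over $j\in\mathcal J$.** Every off-diagonal cell occurs in (13) for $O(1)$ triples $(j,m,s)$. These cells contribute $O(\|a\|_1/L)=O(1/L)$ in total.

Every diagonal cell occurs in (13) only with positive coefficients, and these sum to $O(\sum_m\pi_m)=O(1)$. Hence (12) gives
$$0\ge\big(\gamma_0-O(\epsilon^2)\big)\sum_{j\in\mathcal J}\pi_{j+1}-O(1/L)-O(1)\sum_{j=0}^{L-1}(a_{j,j})_-.$$
Here $\sum_{j\in\mathcal J}\pi_{j+1}\asymp\epsilon^2$. Choosing $\epsilon$ small and then $L$ large proves the second claim of Theorem 3.2. Nondegeneracy and the first claim follow from Lemmas A.1 and C.4–C.6. ∎

## D Proof of Theorem 3.3

Fix $\kappa\ge1$, and take $L$ large depending on $\kappa$. Implicit constants depend on neither. By Lemma C.4, the constants in (3) are absolute. We fix the feature value at zero and show that decreasing it lowers the objective.

### D.1 The Cost of Changing One Weight

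Since $\mu\ge L^{-2}$ and $\delta$ is the mixed difference of $F_\delta$, Lemma C.1 gives
$$\sum_v\psi(F_\delta(v))+\sum_q\psi(\delta_q)\lesssim L^2\Psi(\delta).\tag{14}$$

Conversely, every cell $q$ has a corner $v\in\{1,\dots,L-1\}^2$. Define the checkerboard $\chi^q$ by $F_{\chi^q}=\pm\mathbf 1_v$, with the sign chosen so that $\chi^q_q=1$. Then $\chi^q(\Lambda)=0$ and $\mathbb E[\chi^q(S)^2]\lesssim L^{-2}$.

### D.2 Fixing the Feature Value at Zero

Let $(b^q)$ minimize $\mathcal H$ subject to $b^q_q=0$ for all $q$. Comparison with the profiles $a-a_q\chi^q$, using (3), gives
$$\sum_q\nu_q\Psi(b^q-a)\lesssim L^{-2}\sum_q\nu_qa_q^2\lesssim\kappa L^{-4}.\tag{15}$$
The last step uses $\nu_q\le2\kappa L^{-2}$ and Theorem 3.2.

Let $J(b)=\sum_q\nu_qH(b,b^q)$. Optimality gives $\nabla J(b^q)=\theta_qe_q$ for some numbers $\theta_q$. By convexity,
$$J(b)\ge J(b^q)+\theta_qb_q\quad\text{for every } b.\tag{16}$$

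Let $a^\circ$ be the unconstrained minimizer of $J$. From $J(a^\circ)\le J(a)$, (3) and (15), we get $\Psi(a^\circ-a)\lesssim\kappa L^{-4}$. By (14),
$$\|a^\circ-a\|_2\lesssim\sqrt\kappa/L.\tag{17}$$

Inequality (14) also shows that $F_{a^\circ}$ is bounded. By (15) and Markov's inequality, $F_{b^q}$ is bounded on a set of $q$ with $\nu$-measure at least $1/2$. Applying (2) on that set, and convexity elsewhere, gives
$$J(b)-J(a^\circ)\gtrsim\Psi(b-a^\circ).\tag{18}$$

### D.3 The Feature Value Is Negative

If $a_q^\circ<0$, take $b=a^\circ$ in (16). By (18) and (14),
$$\theta_q|a_q^\circ|\ge J(b^q)-J(a^\circ)\gtrsim L^{-2}(a_q^\circ)^2.$$
If $a_q^\circ>0$, take $b=a^\circ-2a_q^\circ\chi^q$. Since $\nabla J(a^\circ)=0$ and $\zeta''\le1/4$,
$$-\theta_qa_q^\circ\le J(b)-J(a^\circ)\lesssim L^{-2}(a_q^\circ)^2.$$
If $a_q^\circ=0$, then $b^q=a^\circ$ and $\theta_q=0$.

Thus there are absolute constants $\epsilon_1,C_1>0$ such that
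$$L^2\theta_q\ge\epsilon_1(a_q)_--C_1(a_q)_+-C_1|a_q^\circ-a_q|.$$
Sum this with weights $1+\kappa\mathbf 1_{q\in N}$. Theorem 3.2, (17), $|N|\le L$ and Cauchy–Schwarz give
$$L^2\sum_q(1+\kappa\mathbf 1_{q\in N})\theta_q\ge\epsilon_0\epsilon_1\kappa-C_0C_1-O(\sqrt\kappa)-O(\kappa^{3/2}L^{-1/2}).$$
Choose $\kappa$ large and then $L$ large, so that $\sum_q\nu_q\theta_q>0$.

By (4), the family $(b^q)$ is then not the tied minimizer. Convexity gives
$$0>\mathcal H\big((\hat a^q)\big)-\mathcal H\big((b^q)\big)\ge2\tau\sum_q\nu_q\theta_q.$$
Hence $\tau<0$.

### D.4 Train and Test Accuracy

The tied minimizer has smaller objective than $(b^q)$, so it also satisfies (15). By (14), some $q$ has $\psi(\tau-a_q)\lesssim\kappa L^{-2}$. Thus $|\tau|\lesssim1$.

For every $q$, the vector $\hat a^q$ minimizes $\hat J$ on $\{b_q=\tau\}$. Comparing it with $a+(\tau-a_q)\chi^q$ and using (3) gives
$$\Psi(\hat a^q-a)\lesssim L^{-2}+\kappa L^{-4}.$$
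Since $\psi(\delta(\Lambda))\lesssim\Psi(\delta)$, we obtain
$$\hat a^q(\Lambda)=A+O(1/L)\ge\log7-O(1/L)>0.$$

By Theorem 3.1, every training margin equals $\hat a^{p_i^*}(\Lambda)+o(1)>0$. With high probability, the margin of a test example equals $\tau+o(1)<0$. ∎
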